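# Optimality of Postprocessing the Discrete Laplace Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset with $N$ columns is released once under pure $\varepsilon$-differential privacy, and an analyst later asks for a function of $n$ of the columns. We prove that when $N$ exceeds a fixed polynomial in $n$, no mechanism improves on independent noise:

1. Every $\varepsilon$-private release is matched by an $\varepsilon$-private mechanism that randomizes each column separately. For a random choice of the $n$ columns, every estimator has a counterpart with the same expectation and at most $1+\eta$ times the second moment, whatever values those columns hold. Here $\eta>0$ is any constant.
2. For binary data, the debiased discrete Laplace estimator of Hillebrand, Imola, Pagh and Sejer (2026) has variance within a factor $1+\eta$ of the optimum over *all* $\varepsilon$-private mechanisms, for *every* function. For bounded counts the same holds with noise calibrated to $\operatorname{arccosh}(e^\varepsilon)$, and no smaller value works for all count ranges.

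In this setting, the exponential variance of debiasing is therefore a cost of pure differential privacy itself.

The optimality extends to biased estimators. For any number of non-interacting parties, an average of postprocessed discrete Laplace releases, calibrated as above, is within a factor 8 of the minimax mean square error. As an application, estimating the mean of the $t$-th largest of $n$ counts, for $t$ up to the median, takes $\exp(\Theta((nt^2)^{1/3}))$ parties.

## 1 Introduction

Once a differentially private release is public, it can be postprocessed any number of times at no further cost. This suggests publishing a dataset once, with independent noise on each entry, and leaving the choice of statistics to later analysts. Hillebrand, Imola, Pagh and Sejer (2026) made the case for doing so with the discrete Laplace mechanism. They turned its output into an unbiased estimate of any subexponential function, and showed that the Laplace and Staircase mechanisms cannot give smaller variance. They also found that the variance can grow exponentially in the number of arguments.

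These comparisons are all among mechanisms that add independent noise. A curator could instead publish noisy sums, sketches, synthetic data, or entries with correlated noise. In this paper we ask whether any such release would serve the analyst better.

**Optimality among All Mechanisms.** A curator who knows the query can add noise to its answer, so the question requires some uncertainty about the query. We assume only that the curator does not know *which columns* will be used. It may know the function $f$ and tailor the mechanism to it. Even so, we show that debiased discrete Laplace noise is asymptotically optimal for every $f$ on binary data, and on counts after an explicit adjustment of $\varepsilon$.

**Transformations to Arbitrary Mechanisms.** The reason is a general fact about pure differential privacy on finite domains. Seen through a small random set of columns, every mechanism is a *signed* postprocessing of independent noise, with arbitrarily little negative mass. If each column is one person's record, this says that for statistics of a small unknown group, a trusted curator who publishes once is no better than the local model.

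**Applications to Federated Settings.** Hillebrand et al. (2026) ask whether a controlled bias helps when contributions from many parties are summed. We show that the best trade-off is attained, up to a constant factor, by postprocessing discrete Laplace releases. For the maximum of $n$ counts, allowing bias reduces the number of parties from $e^{\Theta(n)}$ to $e^{\Theta(n^{1/3})}$. For the median, $e^{\Theta(n)}$ parties are needed with any mechanism and any bias.

### 1.1 Overview of Our Contributions

Section 2 states our main result (Theorem 1), the reduction from arbitrary mechanisms to local ones. It loses a factor $1+\eta$ when $N$ is polynomial in $n$, and a factor $e^{o(n)}$ as soon as $N/n\to\infty$. The main tool is a decomposition of posterior distributions (Theorem 2).

In Section 3 we deduce that the debiased discrete Laplace estimator is optimal (Theorem 3). This gives a formula for the best achievable variance of any function of binary data (Corollary 4). For counts, the privacy parameter in the comparison is tight (Proposition 5).

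Section 4 gives the signed postprocessing (Theorem 6). It needs only about $n^2$ columns, which is optimal up to a factor $\sqrt{\ln n}$ (Proposition 7).

Section 5 treats biased estimators in the federated setting (Theorem 8) and determines the cost of order statistics (Theorem 9).

### 1.2 Related Work

**Debiasing Additive Noise.** Unbiased estimators under Laplace noise are due to Hillebrand et al. (2023) for polynomials and to Calmon et al. (2025) for smooth univariate functions. Hillebrand et al. (2026) treat discrete Laplace noise in any dimension. Du et al. (2026) cover further noise distributions and adaptive releases. These works take the noise distribution as given.

**Optimal Mechanisms.** Ghosh et al. (2009) and Gupte and Sundararajan (2010) proved that the discrete Laplace mechanism is universally optimal for one count. Brenner and Nissim (2010) showed that exact universal optimality is impossible for histograms. For *linear* queries, lower bounds against all mechanisms go back to Dinur and Nissim (2003); see Edmonds et al. (2020) and Nikolov and Tang (2024) for characterizations.

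The closest earlier result is that of Kairouz et al. (2014). They show that randomized response is optimal for every function when each bit is held by a different party. Their proof uses the fact that the likelihood of a transcript is then a product over the parties. A trusted curator's likelihood need not be a product, and our main task is to recover that structure.

**Decompositions into Product Distributions.** Pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012) and related results (Austin, 2020; Eldan, 2020) write a distribution as a mixture of nearly product components, with an additive error. Planting a problem in a random set of coordinates is likewise used by Chan et al. (2013). An additive error is not enough here, because an estimator with exponential variance can draw all its information from very rare outputs.

Our decomposition uses the iterative scheme of private query release (Hardt and Rothblum, 2010; Gupta et al., 2012) as a proof device. We analyze it through posteriors, following ideas of McGregor et al. (2010) and Jung et al. (2020).

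**Population Recovery.** For independently flipped bits, the case $t=1$ of Theorem 9 is due to Polyanskiy et al. (2017) and De et al. (2017). Our upper bound follows their complex-analytic method, which goes back to Borwein and Erdélyi (1997). We also use the duality theorem of Polyanskiy and Wu (2019) and the degree bound of Paturi (1992).

### 1.3 Definitions

Let $\Sigma$ be a set of $q\ge2$ values with a connected adjacency graph. Datasets lie in $\Sigma^N$, where $N\ge3$. Two datasets are neighbors if they differ in one column, where their values are adjacent. The path $\Sigma=\{0,\dots,m\}$ models histograms with bounded counts, and the complete graph models replacing one record.

**Definition 1** (Dwork et al., 2006). A mechanism $\mathcal M$ is *$(\varepsilon,\beta)$-DP* if $\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]+\beta$ for all neighbors $x,x'$ and all events $E$. It is *$\varepsilon$-DP* if $\beta=0$.

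Throughout, $\varepsilon>0$ is fixed. We write $C$ for positive constants that depend only on $\varepsilon$ and $\Sigma$ and may change between occurrences. Subscripts, as in $C_\eta$, indicate further dependence.

**Definition 2** (View). Let $z\in\Sigma^n$. Draw a uniformly random tuple $S=(s_1,\dots,s_n)$ of distinct columns, and draw $X\in\Sigma^N$ uniformly subject to $X_S=z$. The *view* of $\mathcal M$ is $V(z)=(S,\mathcal M(X))$. An *estimator* is a real function $\varphi$ of the view with finite second moment.

Randomized estimators are covered by appending their coins to the output of $\mathcal M$. The view averages over $S$ and over the unused columns, so lower bounds for it imply worst-case lower bounds.

**Definition 3** (Local mechanism). An *$\varepsilon$-DP local mechanism* draws a public random variable $R$ independently of the data. It then passes each column independently through the same $\varepsilon$-DP channel $L_R$. We write $(R,Y)$ for $R$ together with the outputs on $n$ columns holding $z$, and $\mathbb E_z$ for the corresponding expectation.

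**Definition 4** (Debiased discrete Laplace estimator). Let $\Sigma=\{0,\dots,m\}$ and $p\in(0,1)$. Obtain $\tilde z$ from $z$ by adding independent noise with mass $\frac{1-p}{1+p}p^{|i|}$ at $i\in\mathbb Z$ to each entry, and clamping to $[0,m]$. This is $\ln(1/p)$-DP. For $f:\Sigma\to\mathbb R$ put

$$
Df(y)=\frac{(1+p^2)f(y)-pf(y-1)-pf(y+1)}{(1-p)^2}\quad(0<y<m),
$$

$$
Df(0)=\frac{f(0)-pf(1)}{1-p},\qquad Df(m)=\frac{f(m)-pf(m-1)}{1-p}.
$$

For $f:\Sigma^n\to\mathbb R$, apply $D$ in each coordinate.

This is the estimator of Hillebrand et al. (2026), adapted at the endpoints. Multiplying out shows that $D$ is the inverse of the transition matrix from $z$ to $\tilde z$. Hence $Df(\tilde z)$ is the only function of $\tilde z$ with expectation $f(z)$ for all $z$, and $D1=1$. For $m=1$ the mechanism is randomized response.

## 2 Matching Any Private Release with Local Noise

Our main result holds for every finite domain.

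**Theorem 1.** *Let $\mathcal M$ be $\varepsilon$-DP on $\Sigma^N$ and let $\eta,\tau\in(0,1)$. There are an $\varepsilon'$-DP local mechanism and a linear map $\varphi\mapsto g$ such that, for every estimator $\varphi$ and every $z\in\Sigma^n$,*

$$
\mathbb E_z[g(R,Y)]=\mathbb E[\varphi(V(z))]\qquad\text{and}\qquad \mathbb E_z[g(R,Y)^2]\le\kappa\,\mathbb E[\varphi(V(z))^2],
$$

*in each of the following cases.*

- *(a) $N\ge C_\eta n^{12}$, with $\varepsilon'=\varepsilon$ and $\kappa=1+\eta$.*
- *(b) $N\ge C_{\eta,\tau}\,n^4\sqrt{\ln N}$, with $\varepsilon'=\varepsilon+\tau$ and $\kappa=1+\eta$.*
- *(c) $N\ge Cn$, with $\varepsilon'=\varepsilon$ and $\kappa=C\exp\big(Cn(n/N)^{1/15}\big)$.*

The proof starts from the posterior of a uniformly random dataset given the output. Call a distribution $\mu$ on $\Sigma^N$ *$\alpha$-smooth* if $\mu(x)\le e^\alpha\mu(x')$ for all neighbors. The posteriors of an $\varepsilon$-DP mechanism are $\varepsilon$-smooth. Let $K_\alpha$ be the polytope of $\alpha$-smooth distributions on a single copy of $\Sigma$.

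Identify $x\in\Sigma^N$ with its indicator vector in $\mathbb R^{N\times\Sigma}$. For a distribution $\nu$ on $\Sigma^N$ and a *center* $c=(c_1,\dots,c_N)\in K_\alpha^N$, define

$$
\Phi_\lambda(\nu,c)=\max_{\|v\|_\infty\le\lambda}\ \mathbb E_{X\sim\nu}\,e^{\langle v,X-c\rangle}\ \ge 1 .
$$

This measures how tightly all linear statistics of $\nu$ concentrate around their values at $c$.

**Theorem 2.** *Let $\mu$ be $\varepsilon$-smooth on $\Sigma^N$, $\tau\in(0,1]$ and $\lambda>0$. There is a random pair $(\nu,c)$ with finitely many values such that $\mathbb E\nu=\mu$, $c\in K_{\varepsilon+\tau}^N$, and:*

- *(a) if $\Delta:=\lambda^2N\sqrt{\ln N}/\tau\le1/C$, then $\mathbb E\,\Phi_\lambda(\nu,c)^9\le1+C\sqrt\Delta$;*
- *(b) if $\lambda\le\tau/4$, then $\mathbb E\,\Phi_\lambda(\nu,c)^9\le2\exp(C\lambda^{3/2}N/\sqrt\tau)$.*

The decomposition is exact, and every center nearly obeys the privacy constraint. To prove it, we show that any set of non-negligible probability supports a concentrated distribution. If it did not, a private learner could keep finding linear queries on which its hypothesis is wrong, contradicting a regret bound. We then peel off such distributions one at a time. Details are in Appendix A.

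For Theorem 1, we build a channel from each center. The difference between $\nu$ and the product distribution $c_1\otimes\dots\otimes c_N$ is then removed by a signed correction, much as $D$ removes bias. The correction is small because its moments over $S$ are controlled by $\Phi_\lambda$. The delicate step concerns outputs that are much less likely under $\mathcal M$ than the center predicts, since $\varphi$ may be huge there. We handle these by polynomial extrapolation. Details are in Appendix B.

## 3 Optimality of the Debiased Discrete Laplace Estimator

In this section $\Sigma=\{0,\dots,m\}$. For $\alpha>0$ define

$$
\alpha^*=\alpha\ \text{ if } m=1,\qquad \alpha^*=\operatorname{arccosh}(e^\alpha)\ \text{ if } m\ge2 .
$$

We always have $\alpha\le\alpha^*\le\alpha+\ln2$.

### 3.1 Comparison with All Private Mechanisms

**Theorem 3.** *In any case of Theorem 1, let $p=e^{-(\varepsilon')^*}$. Let $\varphi$ be an estimator and $F(z)=\mathbb E[\varphi(V(z))]$. Then for every $z$,*

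$$
\mathbb E[DF(\tilde z)^2]\le\kappa\,\mathbb E[\varphi(V(z))^2]\qquad\text{and}\qquad \operatorname{Var}(DF(\tilde z))\le\kappa\operatorname{Var}(\varphi(V(z))).
$$

*Proof.* Take the local mechanism and the function $g$ from Theorem 1. For an output $y$, the function $h=L_R(y\mid\cdot)$ satisfies $h(a\pm1)\le e^{\varepsilon'}h(a)$. We have $pe^{\varepsilon'}\le1$, and $1+p^2=2pe^{\varepsilon'}$ when $m\ge2$. Hence $Dh\ge0$. These functions $Dh$ sum over $y$ to $D1=1$, so they define a postprocessing that turns a clamped discrete Laplace output into an output of $L_R$. This is the criterion of Gupte and Sundararajan (2010).

We can therefore generate $(R,Y)$ from $\tilde z$. The function $\mathbb E[g\mid\tilde z]$ is unbiased for $F$, so it equals $DF(\tilde z)$. Jensen's inequality gives the first bound. For the second, apply the first to $\varphi$ minus the constant $F(z)$, and use $D1=1$. ∎

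The theorem does not assume that $\varphi$ is unbiased for anything. Whatever its bias, the discrete Laplace mechanism reproduces that bias exactly with at most $\kappa$ times the variance.

### 3.2 The Optimal Variance for Binary Data

Let $m=1$ and $\sigma^2=p/(1-p)^2$. For $T\subseteq[n]$, let $\partial_Tf$ be the derivative of the multilinear extension of $f$ with respect to the variables in $T$. The estimator $Df(\tilde z)$ evaluates that extension at independent variables with means $z_j$ and variance $\sigma^2$. Expanding around $z$ gives

$$
\operatorname{Var}(Df(\tilde z))=\sum_{\emptyset\ne T\subseteq[n]}\sigma^{2|T|}\,(\partial_Tf(z))^2=:v_f(z).\tag{1}
$$

**Corollary 4.** *Let $p=e^{-\varepsilon}$, $N\ge C_\eta n^{12}$ and $f:\{0,1\}^n\to\mathbb R$. Suppose $\mathcal M$ is $\varepsilon$-DP and $\varphi(S,\mathcal M(x))$ is unbiased for $f(x_S)$ for all $S$ and $x$. Then for every $z$ there are $S$ and $x$ with $x_S=z$ and*

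$$
\operatorname{Var}(\varphi(S,\mathcal M(x)))\ge v_f(z)/(1+\eta).
$$

*The $\varepsilon$-DP discrete Laplace mechanism attains $v_f(x_S)$ for all $f$, $S$ and $x$ simultaneously.*

*Proof.* By unbiasedness, $\operatorname{Var}(\varphi(V(z)))$ is the average of these variances over pairs $(S,x)$ with $x_S=z$. Apply Theorem 3 and (1). ∎

For the maximum of $n$ bits, $v_f(0)=(1+\sigma^2)^n-1$. By case (c) of Theorem 1, no mechanism improves the base $1+\sigma^2$ whenever $n=o(N)$.

### 3.3 Tightness of the Privacy Parameter for Counts

**Proposition 5.** *Let $0<\alpha<\operatorname{arccosh}(e^\varepsilon)$. For all large enough $m$ and every $N\ge n$, the variance bound of Theorem 3 with $p=e^{-\alpha}$ requires $\kappa$ to be exponential in $n$.*

*Proof.* Let $\mathcal M$ apply $\varepsilon$-DP randomized response to each sign $(-1)^{x_i}$. Let $\varphi$ be $\coth^n(\varepsilon/2)$ times the product of the reported signs in $S$. Then $F(z)=(-1)^{\sum_j z_j}$ and the variance is $\coth^{2n}(\varepsilon/2)-1$.

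Away from the endpoints, $D$ multiplies the function $(-1)^a$ by $\coth^2(\alpha/2)$. So at $z_j=\lfloor m/2\rfloor$, each factor of $DF(\tilde z)$ has second moment tending to $\coth^4(\alpha/2)$ as $m\to\infty$. Finally,

$$
\coth^2(\alpha/2)=\frac{\cosh\alpha+1}{\cosh\alpha-1}>\frac{e^\varepsilon+1}{e^\varepsilon-1}=\coth(\varepsilon/2).\qquad∎
$$

## 4 Postprocessing Local Noise into Any Private Mechanism

Hillebrand et al. (2026) convert discrete Laplace noise into Laplace and Staircase noise. The next result converts local noise into the view of an arbitrary mechanism.

**Theorem 6.** *Let $\mathcal M$ be $\varepsilon$-DP on $\Sigma^N$, let $\eta,\tau\in(0,1)$, and let $N\ge C_{\eta,\tau}\,n^2\sqrt{\ln N}$. There are an $(\varepsilon+\tau)$-DP local mechanism and signed measures $H(\cdot\mid R,Y)$, each of $\ell_1$-norm at most $1+\eta$, such that $\mathbb E_zH(\cdot\mid R,Y)$ is exactly the law of $V(z)$ for every $z$.*

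The proof is in Appendix B. Sampling from any distribution that dominates $H_+/(1+\eta)$, where $H_+$ is the positive part, is an ordinary postprocessing. Its output is within total variation distance $\eta$ of $V(z)$ for every $z$. For counts, the local mechanism can be replaced by discrete Laplace noise with parameter $(\varepsilon+\tau)^*$, as in the proof of Theorem 3.

The quadratic dependence on $n$ is necessary.

**Proposition 7.** *Let $\Sigma=\{0,1\}$, let $N$ be even, and let $\tau$ be small enough that $B=\tanh(\varepsilon/2)/\tanh^2((\varepsilon+\tau)/2)>1$. If the conclusion of Theorem 6 holds for all $\mathcal M$ with $\eta<(B-1)/2$, then $N>n(n-1)/2$.*

*Proof.* Pair up the columns. Let $\mathcal M$ apply $\varepsilon$-DP randomized response to the sign $(-1)^{x_i+x_{i'}}$ of each pair. Let $J$ be the number of pairs contained in $S$, and let $\varphi$ be the product of their reported signs. With $p=e^{-\varepsilon-\tau}$, a direct calculation gives $DF(0)=\mathbb E[B^J]$.

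As in the proof of Theorem 3, $DF(\tilde z)=\mathbb E[\int\varphi\,dH\mid\tilde z]$, so $DF(0)\le1+\eta$. This forces $\Pr[J=0]>1/2$. On the other hand, $\Pr[J=0]\le\prod_{i<n}(1-i/N)\le e^{-n(n-1)/(2N)}$. ∎

## 5 Biased Estimators in Federated Settings

Let $\Sigma=\{0,\dots,m\}$. Each of $k$ parties holds an independent sample from an unknown distribution $\mathcal D$ on $\Sigma^N$ and publishes an $\varepsilon$-DP release of it. The parties may use different mechanisms and public randomness, but they do not interact. An analyst then receives $S$ and estimates $\mathbb E_{\mathcal D}f(x_S)$.

Let $\operatorname{Risk}_k(f)$ be the infimum, over all such mechanisms and all estimators, of the worst-case mean square error over $S$ and $\mathcal D$.

**Theorem 8.** *Let $N\ge Cn^{12}$ and $p=e^{-\varepsilon^*}$. For every $f:\Sigma^n\to\mathbb R$ and every $k$ there is a function $g$ such that the average*

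$$
\frac1k\sum_{l=1}^k g\big(\tilde x^{(l)}_S\big)
$$

*over the parties' discrete Laplace releases has mean square error at most $8\operatorname{Risk}_k(f)$ for all $S$ and $\mathcal D$. The same holds for $N\ge Cn^5$ with $p=e^{-(\varepsilon+1/2)^*}$.*

The requirement on $N$ does not depend on $k$. This matters because $k$ is often exponential in $n$, and it is possible because the loss in Theorem 1 is multiplicative.

**Order Statistics.** Let $f_t(z)$ be the $t$-th largest entry of $z$. By symmetry it suffices to consider $t\le(n+1)/2$.

**Theorem 9.** *Let $n\ge C$, $N\ge Cn^5$ and $1\le t\le(n+1)/2$. The least $k$ with $\operatorname{Risk}_k(f_t)\le1/100$ is $\exp(\Theta((nt^2)^{1/3}))$, with constants depending only on $\varepsilon$ and $m$. The upper bound is attained by postprocessing the $\varepsilon$-DP discrete Laplace mechanism.*

Both proofs are in Appendix C.

## 6 Discussion and Limitations

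Our results concern a release that must serve every choice of $n$ columns. They do not apply to a small workload known in advance, or to interactive protocols. They also rely on pure privacy: publishing the dataset with probability $\beta$ is $(0,\beta)$-DP and gives unbiased estimates of all bounded functions with variance $O(1/\beta)$.

For counts with $m\ge2$, the discrete Laplace mechanism needs the larger parameter $\varepsilon^*$, which is about $1.66$ at $\varepsilon=1$ and about $\sqrt{2\varepsilon}$ for small $\varepsilon$. At equal privacy, Theorem 1 still gives a local mechanism, but it depends on $\mathcal M$.

Our constants grow exponentially with $m$, and we have not optimized the exponents in Theorem 1. Proposition 7 settles the exponent only for Theorem 6. We leave open whether Theorem 1(b) holds whenever $N/n\to\infty$.

## A Proof of Theorem 2

Let $u$ be the uniform distribution on $\Sigma$ and $e_a$ the point mass at $a$. For $\varepsilon\le\alpha\le\varepsilon+2$, three facts follow directly from the definition of $K_\alpha$.

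- **(K1)** Every entry of every $c\in K_\alpha$ is at least $1/C$, because the adjacency graph is connected.
- **(K2)** There is a constant $C_0\ge1$ such that every vector $c$ with sum 1 and $\|c-u\|_\infty\le1/C_0$ lies in $K_\varepsilon$.
- **(K3)** Let $d\ge0$, and let $P$ be a distribution with $P(a)-e^\alpha P(a')\le d$ for all adjacent $a,a'$. Then $(P+tu)/(1+t)\in K_\alpha$ for $t=qd/(e^\varepsilon-1)$. In particular, $P$ is within $\ell_1$-distance $Cd$ of $K_\alpha$.

Write $K=K_{\varepsilon+\tau}$. For nonempty $A\subseteq\Sigma^N$, let $\xi(A)$ be the minimum of $\ln\Phi_\lambda(\nu,c)$ over $c\in K^N$ and distributions $\nu$ supported in $A$.

### A.1 Finding One Component

**Lemma 10.** *Let $\mu(A)=e^{-\ell}$. Suppose that every adaptive composition of $T\ge1$ mechanisms, each $4\lambda$-DP, is $(\tau,\beta)$-DP. Then*

$$
\xi(A)\le\lambda N\sqrt{2q/T}+\lambda\sqrt{2N\ell}+C\lambda N\beta e^\ell .
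$$

*Proof.* By convexity, the maximum defining $\Phi_\lambda$ is attained in the finite set $\{\pm\lambda\}^{N\times\Sigma}$. By the minimax theorem, for each $c\in K^N$ there is a distribution $\pi_c$ on this set with

$$
\mathbb E_{v\sim\pi_c}\,e^{\langle v,x-c\rangle}\ge e^{\xi(A)}\qquad\text{for all }x\in A.\tag{2}
$$

*A private learner.* Draw $X\sim\mu$ and fix any $c^1\in K^N$. In round $t=1,\dots,T$, draw $v^t$ with probability proportional to $\pi_{c^t}(v)\,e^{\langle v,X-c^t\rangle}$. Let $c^{t+1}$ be the Euclidean projection of $c^t+\theta v^t$ onto $K^N$, where $\theta=\sqrt{2/(qT)}/\lambda$.

Changing one column changes $\langle v,X\rangle$ by at most $2\lambda$. Each round is therefore a $4\lambda$-DP exponential mechanism (McSherry and Talwar, 2007), and the transcript $\Omega=(v^1,\dots,v^T)$ is $(\tau,\beta)$-DP.

Given $X$ and the past, the expectation of $\langle v^t,X-c^t\rangle$ is the logarithm of the normalizing constant plus a Kullback–Leibler divergence, which is nonnegative. So (2) gives

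$$
T\xi(A)\le\mathbb E\Big[\sum_t\langle v^t,X-c^t\rangle\ \Big|\ X\in A\Big].\tag{3}
$$

Let $P_i$ be the law of $X_i$ given $\Omega$ and $X_{<i}$, without conditioning on $A$. Let $\hat c_i$ be a point of $K$ nearest to $P_i$ in $\ell_1$. With $W=\sum_tv^t$, we have $\|W\|_\infty\le\lambda T$ and

$$
\sum_t\langle v^t,X-c^t\rangle=\sum_t\langle v^t,\hat c-c^t\rangle+\langle W,X-P\rangle+\langle W,P-\hat c\rangle .
$$

*First term.* This is the regret of projected gradient ascent (Zinkevich, 2003). Projection does not increase the distance to $\hat c$, so

$$
2\theta\langle v^t,\hat c-c^t\rangle\le\|\hat c-c^t\|_2^2-\|\hat c-c^{t+1}\|_2^2+\theta^2\lambda^2qN .
$$

Summing over $t$ and using $\|\hat c-c^1\|_2^2\le2N$ bounds the first term by $\lambda N\sqrt{2qT}$ on every outcome.

*Second term.* This is a sum of $N$ martingale differences for the filtration $(\Omega,X_{\le i})$, each with conditional range at most $2\lambda T$. By Hoeffding's lemma, $\mathbb E\,e^{s\langle W,X-P\rangle}\le e^{s^2\lambda^2T^2N/2}$ for $s>0$. Conditioning on $A$ increases this by at most a factor $e^\ell$. By Jensen's inequality, optimized over $s$, the conditional expectation of the second term is at most $\lambda T\sqrt{2N\ell}$.

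*Third term.* Fix $i$, adjacent values $a,a'$, a prefix $w$ and a set $E$ of transcripts. Pair each dataset having $x_i=a$ with its neighbor having $x_i=a'$. Smoothness of $\mu$ and privacy of $\Omega$ give

$$
\Pr[\Omega\in E,\,X_{<i}=w,\,X_i=a]\le e^{\varepsilon+\tau}\Pr[\Omega\in E,\,X_{<i}=w,\,X_i=a']+\beta\Pr[X_{<i}=w].
$$

Take for $E$ the transcripts on which $P_i(a)>e^{\varepsilon+\tau}P_i(a')$, and sum over $w$. This yields $\mathbb E\big(P_i(a)-e^{\varepsilon+\tau}P_i(a')\big)_+\le\beta$. By (K3), $\mathbb E\|P_i-\hat c_i\|_1\le C\beta$. So the conditional expectation of the third term is at most $C\lambda TN\beta e^\ell$.

Insert the three bounds in (3) and divide by $T$. ∎

### A.2 Choosing the Number of Rounds

By the advanced composition theorem (Dwork et al., 2010), the adaptive composition of $T$ mechanisms, each $\varepsilon_0$-DP, is $\big(\varepsilon_0\sqrt{2T\ln(1/\beta)}+T\varepsilon_0(e^{\varepsilon_0}-1),\,\beta\big)$-DP.

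For (a), take $\beta=e^{-\ell}/N$ and $T=\lfloor\tau^2/(128\lambda^2\ln(1/\beta))\rfloor$. If $T\ge1$, both terms of the composed parameter are at most $\tau/2$, and Lemma 10 gives

$$
\xi(A)\le C\Big(\frac{\lambda^2N\sqrt{\ell+\ln N}}{\tau}+\lambda\sqrt{N\ell}+\lambda\Big).
$$

If $T=0$, then $\lambda\sqrt{\ell+\ln N}>\tau/12$, and the same inequality follows from the trivial bound $\xi(A)\le2\lambda N$. Since $\lambda\sqrt N\le\sqrt\Delta\le1$, we obtain

$$
9\xi(A)\le C\sqrt\Delta\,(1+\ell).\tag{4}
$$

For (b), take $\beta=0$ and $T=\lfloor\tau/(4\lambda)\rfloor\ge1$, and use basic composition. Since $9\lambda\sqrt{2N\ell}\le\ell/2+81\lambda^2N$,

$$
9\xi(A)\le C\lambda^{3/2}N/\sqrt\tau+\ell/2 .\tag{5}
$$

### A.3 Peeling

Start with the remainder $\mu$. At step $j$, let the remainder have support $A_j$ and total mass $t_j>0$, so that $\mu(A_j)\ge t_j$. Choose $(\nu_j,c_j)$ attaining $\xi(A_j)$. Subtract the largest multiple of $\nu_j$ that keeps the remainder nonnegative.

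The support shrinks at every step, so the process ends with $\mu=\sum_j(t_j-t_{j+1})\nu_j$. Let $B(\ell)$ be the right-hand side of (4) or (5). Since $B$ is increasing,

$$
\sum_j(t_j-t_{j+1})\,\Phi_\lambda(\nu_j,c_j)^9\le\int_0^1e^{B(\ln(1/t))}\,dt=\int_0^\infty e^{B(\ell)-\ell}\,d\ell .
$$

Evaluating the integral gives (a) and (b). ∎

## B Proofs of Theorems 1 and 6

### B.1 Two Lemmas on Polynomials

For a real polynomial $F(w)=\sum_kf_kw^k$ with $F(0)=1$, write

$$
\mathcal E_r(F)=\sum_kf_k^2r^{2k}\ge1 .
$$

This is the average of $|F|^2$ over the circle $|w|=r$. For $\delta\in(0,1]$, let $A_\delta(F)$ be the average of $F(1-\delta\cos^2(\theta/2))$ over $\theta\in[0,2\pi]$. It is an average of values of $F$ on $[1-\delta,1]$.

**Lemma 11.** *Let $F(0)=1$ and $\gamma\in(0,1/2]$. Then*

$$
\max\{|F(1)|,F(1)^2\}\le1+\gamma+(\mathcal E_2(F)-1)/\gamma .
$$

*If also $F\ge0$ on $[0,1]$, then*

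$$
\frac1{F(1)+\gamma A_\delta(F)}\le1+2\gamma+\frac{172}{\gamma^3}\big(\mathcal E_{16/\sqrt\delta}(F)-1\big).
$$

*Proof.* By Cauchy–Schwarz, $|F(1)-1|^2\le(\mathcal E_r(F)-1)/3$ for $r\ge2$. The first claim follows from $F(1)^2\le1+\gamma+(1+1/\gamma)|F(1)-1|^2$ and $|F(1)|\le\max\{1,F(1)^2\}$.

For the second, abbreviate $A=A_\delta(F)$ and $\mathcal E=\mathcal E_{16/\sqrt\delta}(F)$. Let $B$ be the maximum of $|F|$ on the disc $|w|\le8/\sqrt\delta$. By Cauchy–Schwarz, $B^2\le\frac43\mathcal E$.

Put $J(\zeta)=1-\frac\delta4(2+\zeta+\zeta^{-1})$ and expand $F(J(\zeta))=\sum_{k\in\mathbb Z}\beta_k\zeta^k$, where $\beta_{-k}=\beta_k$. On the unit circle, $J(e^{i\theta})=1-\delta\cos^2(\theta/2)$, so $|\beta_k|\le A$. On the circle $|\zeta|=(8/\delta)^{3/2}$ we have $|J(\zeta)|\le8/\sqrt\delta$, so $|\beta_k|\le B(\delta/8)^{3k/2}$ for $k\ge0$. Combining the two bounds,

$$
|\beta_k|\le A^{1/3}B^{2/3}(\delta/8)^k .
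$$

The function $J$ vanishes at some $\zeta_0\in[1,4/\delta]$. Therefore

$$
1=F(0)\le2\sum_{k\ge0}|\beta_k|\zeta_0^k\le4A^{1/3}B^{2/3},
$$

which gives $1/A\le64B^2\le86\,\mathcal E$.

If $\mathcal E-1\le\gamma^2$, then $F(1)\ge1-\gamma$ and the reciprocal is at most $1+2\gamma$. Otherwise $\mathcal E\le2\gamma^{-2}(\mathcal E-1)$, and the reciprocal is at most $86\,\mathcal E/\gamma\le172\gamma^{-3}(\mathcal E-1)$. ∎

**Lemma 12.** *Fix $(\nu,c)$. For $j\in[n]$ and $i\in[N]$, let $h_{j,i},h'_{j,i}:\Sigma\to\mathbb R$ have mean zero under $c_i$, with absolute values at most $B$ and $B'$ respectively. For $S\in[N]^n$ define*

$$
F_S(w)=\mathbb E_{X\sim\nu}\prod_{j=1}^n\big(1+w\,h_{j,s_j}(X_{s_j})\big),
$$

*and define $F'_S$ in the same way from $h'$. Draw $s_j\sim\omega_j$ independently, where $\omega_j(i)\le\omega_{\max}$ for all $i,j$. If $\lambda\ge7n\omega_{\max}(1+rB)^2(1+r'B')^2$, then*

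$$
\mathbb E_S\big[\mathcal E_r(F_S)\,\mathcal E_{r'}(F'_S)\big]\le\Phi_\lambda(\nu,c)^4 .
$$

*Proof.* Let $\zeta$ be uniform on the four complex numbers $1\pm6$ and $1\pm6\sqrt{-1}$. We first show that every complex $U$ satisfies

$$
|1+U|\le\mathbb E_\zeta\,e^{\operatorname{Re}(\zeta U)}.\tag{6}
$$

Let $t=\max\{|\operatorname{Re}U|,|\operatorname{Im}U|\}$ and divide both sides by $e^{\operatorname{Re}U}$. The left side becomes at most $\min\{e^{|U|^2/2},e^{2|U|}\}\le\min\{e^{t^2},e^{3t}\}$. The right side becomes at least $\cosh^2(3t)$. This is at least $1+9t^2\ge e^{t^2}$ for $t\le1$, and at least $e^{6t}/4\ge e^{3t}$ for $t\ge1$, which proves (6).

Now fix $|w|=r$ and $|w'|=r'$, and put $(h^1,h^2,h^3,h^4)=(wh,\bar wh,w'h',\bar w'h')$. For independent $X^1,\dots,X^4\sim\nu$, independence of the $s_j$ and telescoping give

$$
\mathbb E_S|F_S(w)|^2|F'_S(w')|^2=\mathbb E\prod_j(1+U_j),
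$$

$$
U_j=\sum_{k=1}^4\sum_i\omega_j(i)\,h^k_{j,i}(X^k_i)\prod_{l<k}\big(1+h^l_{j,i}(X^l_i)\big).
$$

Apply (6) to each factor with independent $\zeta_j$. The resulting exponent is $\sum_k\langle v^k,X^k\rangle$, where

$$
v^k_i(a)=\operatorname{Re}\sum_j\zeta_j\,\omega_j(i)\,h^k_{j,i}(a)\prod_{l<k}\big(1+h^l_{j,i}(X^l_i)\big).
$$

We have $\|v^k\|_\infty\le\lambda$ and $\langle v^k,c\rangle=0$. Moreover, $v^k$ depends only on the $\zeta_j$ and on $X^1,\dots,X^{k-1}$. Integrating out $X^4,X^3,X^2,X^1$ in this order costs a factor of at most $\Phi_\lambda(\nu,c)$ each time. Averaging over $w$ and $w'$ completes the proof. ∎

### B.2 Constructing the Local Mechanism

**Proposition 13.** *Let $N\ge2n$, $\tau,\delta\in(0,1]$ and $\gamma\in(0,1/2]$. Put $\lambda=C_1n/(\tau^3\delta N)$ for a sufficiently large constant $C_1$. Suppose every $\varepsilon$-smooth $\mu$ has a decomposition as in Theorem 2 with $\mathbb E\Phi_\lambda^9\le\Psi$.*

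*Then for every $\varepsilon$-DP $\mathcal M$ there are an $(\varepsilon+2\tau)$-DP local mechanism, signed measures $H(\cdot\mid R,Y)$, and a number*

$$
\bar\Lambda\le e^{C(n/\sqrt N+n^2/N)}\big((1+4\gamma)\sqrt\Psi+C_\gamma\sqrt{\Psi-1}\big)\tag{7}
$$

*with the following properties.*

1. *$\mathbb E_zH(\cdot\mid R,Y)$ is the law of $V(z)$ for every $z$.*
2. *$\|H(\cdot\mid R,Y)\|_1\le\bar\Lambda$ always.*
3. *For every $\varphi$ and $z$, the function $g=\int\varphi\,dH$ satisfies $\mathbb E_z[g^2]\le\bar\Lambda\,(1+\gamma e^{C\delta n})\,\mathbb E[\varphi(V(z))^2]$.*

*Proof.* **Step 1: Posteriors.** Let $o$ be the output of $\mathcal M$ on a uniformly random dataset, and let $\mu_o$ be the posterior.

We may assume that there are finitely many outputs. Indeed, the $\varepsilon$-smooth distributions form a polytope. Using a fixed triangulation, write each $\mu_o$ as a convex combination of vertices. This exhibits $\mathcal M$ as a postprocessing of an $\varepsilon$-DP mechanism whose outputs are the vertices. Composing $H$ with that postprocessing preserves all three properties, the third by Jensen's inequality.

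Write $(N)_n$ for the number of tuples of $n$ distinct columns. By Bayes' rule,

$$
\Pr[V(z)=(S,o)]=\Pr[o]\;q^n\,\mu_o(X_S=z)/(N)_n .\tag{8}
$$

Let $R=(o,\nu,c)$, where $(\nu,c)$ is drawn from the decomposition of $\mu_o$. Write $\mathbb E_R$ for this expectation and $\Phi=\Phi_\lambda(\nu,c)$.

**Step 2: The channel.** Let $(k_y)_{y\in\mathcal Y}$ be the vertices of $K_{\varepsilon+2\tau}$, so $|\mathcal Y|\le C$. By (K2), each $e_a$ is a signed combination of the $k_y$ with bounded coefficients. Hence there is a linear map $\Gamma:\mathbb R^\Sigma\to\mathbb R^{\mathcal Y}$ with

$$
\sum_y(\Gamma v)(y)\,k_y=v,\qquad\|\Gamma v\|_\infty\le C\|v\|_1 .
$$

Fix $R$. By (K1), each $c_i$ satisfies the constraints of $K_{\varepsilon+2\tau}$ with slack at least $\tau/C$. After subtracting a small multiple of order $\tau$ of the average vertex and renormalizing, it therefore remains in $K_{\varepsilon+2\tau}$. So we can write

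$$
c_i=\sum_yb_i(y)\,k_y,\qquad b_i(y)\ge\tau/C,
$$

for a probability vector $b_i$.

Let $\bar b$ and $\bar c$ be the averages of $b_i$ and $c_i$ over $i$, and put $\rho=C_0\|\bar c-u\|_\infty$. By (K2), the vector $u+(u-\bar c)/\rho$, read as $u$ if $\rho=0$, equals $\sum_yb'(y)k_y$ for a probability vector $b'$. Define

$$
b^\circ=\frac{\bar b+\rho b'}{1+\rho},\qquad L_R(y\mid a)=q\,b^\circ(y)\,k_y(a).
$$

Since $\sum_yb^\circ(y)k_y=u$, this is a channel. It is $(\varepsilon+2\tau)$-DP, and $\bar b\le e^\rho b^\circ$.

**Step 3: The signed correction.** For $y\in\mathcal Y^n$ and $S\in[N]^n$ define

$$
G_S=\prod_j\frac{b_{s_j}(y_j)}{b^\circ(y_j)},\qquad h_{j,i}(a)=\frac{\Gamma(e_a-c_i)(y_j)}{b_i(y_j)} .
$$

The function $h_{j,i}$ has mean zero under $c_i$ and is bounded by $C/\tau$. Let $Q_S$ be the polynomial built from $h$ as in Lemma 12.

Write $c_S(z)=\prod_jc_{s_j}(z_j)$. When $y_j\sim L_R(\cdot\mid z_j)$ independently, we have

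$$
\mathbb E_y[G_S]=q^nc_S(z),\qquad\mathbb E_y[G_S\,Q_S(1)]=q^n\,\nu(X_S=z).\tag{9}
$$

The second identity holds because $\sum_y\big(b_i+\Gamma(e_a-c_i)\big)(y)\,k_y=e_a$.

Let $H_0(\cdot\mid R,y)$ put mass $G_SQ_S(1)/(N)_n$ on $(S,o)$ for each tuple $S$ of distinct columns, where $o$ is the first component of $R$. By (8) and (9), $\mathbb E_R\mathbb E_yH_0$ is the law of $V(z)$.

**Step 4: The size of the correction.** Fix $R$, $y$ and $z$. Define

$$
\omega_j(i)=\frac{b_i(y_j)}{N\bar b(y_j)}\le\frac C{\tau N},\qquad Z=e^{n^2/N+n\rho}.
$$

Each $\omega_j$ is a distribution on $[N]$. Since $N^n/(N)_n\le e^{n^2/N}$,

$$
G_S/(N)_n\le Z\prod_j\omega_j(s_j).\tag{10}
$$

Let $P_S$ be the polynomial built from $h'_{j,i}(a)=\mathbf 1[a=z_j]/c_i(z_j)-1$. These functions have mean zero under $c_i$ and are bounded by $C$, and $P_S\ge0$ on $[0,1]$. Put

$$
W_S=P_S(1)+\gamma A_\delta(P_S)>0 .
$$

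This weight does not depend on $y$. Multiplying the two bounds of Lemma 11, and using that both $\mathcal E$ values are at least 1, gives

$$
\max\Big\{|Q_S(1)|,\ \frac{Q_S(1)^2}{W_S}\Big\}\le1+4\gamma+C_\gamma\big(\mathcal E_2(Q_S)\,\mathcal E_{16/\sqrt\delta}(P_S)-1\big).
$$

Lemma 12 applies by our choice of $\lambda$. In what follows, $\sum_S$ runs over tuples of distinct columns. All terms are nonnegative, so we may use (10) and then extend the sum to $[N]^n$. This yields

$$
\max\Big\{\sum_S\frac{G_S|Q_S(1)|}{(N)_n},\ \sum_S\frac{G_SQ_S(1)^2}{(N)_nW_S}\Big\}\le\Lambda_R:=Z\big(1+4\gamma+C_\gamma(\Phi^4-1)\big).\tag{11}
$$

The number $\Lambda_R$ depends only on $R$.

**Step 5: The mechanism.** Let $\bar\Lambda=\mathbb E_R\Lambda_R$. The local mechanism draws $R$ with its probability reweighted by $\Lambda_R/\bar\Lambda$, independently of the data, and uses the channel $L_R$. Set $H=(\bar\Lambda/\Lambda_R)H_0$. Property 1 follows from Step 3, and property 2 from (11).

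For property 3, Cauchy–Schwarz and (11) give

$$
\Big(\int\varphi\,dH_0\Big)^2\le\Lambda_R\sum_S\frac{G_SW_S\,\varphi(S,o)^2}{(N)_n}.
$$

Averaging over $y$ with (9), and then over the reweighted $R$, we get

$$
\mathbb E_z[g^2]\le\bar\Lambda\;\mathbb E_R\sum_S\frac{q^nc_S(z)W_S\,\varphi(S,o)^2}{(N)_n}.\tag{12}
$$

Now fix $o$ and $S$, and average over $(\nu,c)$. The average of $c_S(z)P_S(1)=\nu(X_S=z)$ is $\mu_o(X_S=z)$. For $w\in[1-\delta,1]$,

$$
c_S(z)P_S(w)\le\mathbb E_{X\sim\nu}\prod_j\big(\delta+\mathbf 1[X_{s_j}=z_j]\big),
$$

and the average of the right side is

$$
\sum_{I\subseteq[n]}\delta^{|I|}\,\mu_o\big(X_{s_j}=z_j\text{ for all }j\notin I\big)\le(1+C\delta)^n\,\mu_o(X_S=z).
$$

Here we used that, by smoothness of $\mu_o$, dropping one constraint increases the probability by at most a factor $C$. So $c_S(z)W_S$ averages to at most $(1+\gamma e^{C\delta n})\mu_o(X_S=z)$. Property 3 follows from (12) and (8).

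**Step 6: The bound on $\bar\Lambda$.** Let $\bar X$ be the empirical distribution of the columns of $X$. By Jensen's inequality, $\langle v,\mathbb E_\nu X-c\rangle\le\ln\Phi$ whenever $\|v\|_\infty\le\lambda$. Apply this with every $v_i$ equal to $\pm(2nC_0/N)e_a$, where $a$ attains $\|\bar c-u\|_\infty$ and the sign is opposite to that of $\bar c(a)-u(a)$. We obtain

$$
2n\rho\le\ln\Phi+2nC_0\,\mathbb E_\nu\|\bar X-u\|_\infty .
$$

Under $\mathbb E_R$, a sample $X\sim\nu$ is uniform on $\Sigma^N$. For uniform $X$, the quantity $\|\bar X-u\|_\infty$ has mean at most $1/\sqrt N$, and changing one column changes it by at most $1/N$. Jensen's inequality and the bounded differences inequality give

$$
\mathbb E_R[e^{2n\rho}/\Phi]\le\mathbb E\,e^{2nC_0\|\bar X-u\|_\infty}\le e^{C(n/\sqrt N+n^2/N)} .
$$

Hence $\mathbb E_R[Z^2/\Phi]$ obeys a bound of the same form. By Cauchy–Schwarz,

$$
\mathbb E_RZ\le\sqrt{\mathbb E_R[Z^2/\Phi]\;\mathbb E_R\Phi},\qquad \mathbb E_R[Z(\Phi^4-1)]\le\sqrt{\mathbb E_R[Z^2/\Phi]\;\mathbb E_R[\Phi(\Phi^4-1)^2]}.
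$$

Since $\Phi\le\Phi^9$ and $\Phi(\Phi^4-1)^2\le\Phi^9-1$, this proves (7). ∎

### B.3 Restoring the Privacy Parameter

**Lemma 14.** *The local mechanism of Proposition 13 can be replaced by an $\varepsilon$-DP one. Estimators transform linearly, keep their expectations, and have their second moments multiplied by at most $e^{C\tau n}$.*

*Proof.* Fix $R$. By (K3), for some $t=C\tau$ the channel

$$
L'(y\mid a)=\frac{L_R(y\mid a)+t\,b^\circ(y)}{1+t}=q\,b^\circ(y)\,\frac{k_y(a)+t\,u(a)}{1+t}
$$

is $\varepsilon$-DP. For $g:\mathcal Y\to\mathbb R$ let $Ug=(1+t)g-t\,\mathbb E_{b^\circ}g$. The mean of $Ug$ under $L'(\cdot\mid a)$ equals the mean of $g$ under $L_R(\cdot\mid a)$.

By (K1), $b^\circ\le CL_R(\cdot\mid a)$. So $U$ has norm at most $e^{C\tau}$ as a map from $L^2(L_R(\cdot\mid a))$ to $L^2(L'(\cdot\mid a))$. Apply $U$ in each of the $n$ coordinates. Norms of operators between Hilbert spaces multiply under tensor products, which gives the claim. ∎

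### B.4 Choosing the Parameters

For $\lambda$ as in Proposition 13, the quantity in Theorem 2(a) is

$$
\Delta=\frac{C_1^2\,n^2\sqrt{\ln N}}{\tau^7\delta^2N}.
$$

Note that $n^2/N\le\Delta$. So for fixed $\gamma$, the bound (7) tends to $1+4\gamma$ as $\Delta\to0$.

*Theorem 6.* Use $\tau/2$ in place of $\tau$, with $\delta=1$ and $\gamma=\eta/8$. The assumption on $N$ makes $\Delta$ small enough that $\bar\Lambda\le1+\eta$.

*Theorem 1(b).* Use $\tau/2$ in place of $\tau$, with $\delta=1/n$. Choose $\gamma$ so that $(1+4\gamma)(1+\gamma e^{C})\le1+\eta/4$. Then $\Delta=C_\tau n^4\sqrt{\ln N}/N$ is small enough that the factor in property 3 is at most $1+\eta/2$.

*Theorem 1(a).* Choose $\delta$ and $\gamma$ as in (b). Take $\tau=\eta/(Cn)$, so that Lemma 14 costs a factor of at most $1+\eta/4$. Then $\Delta=C_\eta n^{11}\sqrt{\ln N}/N$. Since $\sqrt{\ln N}=O(N^{1/12})$, this is as small as required once $N$ is a large enough multiple of $n^{12}$. The total factor is at most $(1+\eta/2)(1+\eta/4)\le1+\eta$.

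*Theorem 1(c).* Take $\gamma=1/2$ and $\tau=\delta=(n/N)^{1/15}$. Then $\lambda=C_1\tau^{11}$, which is at most $\tau/4$ when $N\ge Cn$. Theorem 2(b) allows $\Psi=2\exp(C\tau^{16}N)=2e^{C\tau n}$. The remaining factors in Proposition 13 and Lemma 14 are also at most $Ce^{C\tau n}$. ∎

## C Omitted Proofs for Section 5

For a distribution $\pi$ on $\Sigma^n$, let $\tilde\pi$ be the law of $\tilde z$ when $z\sim\pi$. We use two published results.

**Theorem 15** (Polyanskiy and Wu, 2019, Theorem 1, finite case). *Let*

$$
d_k=\sup\big\{|\mathbb E_{\pi'}f-\mathbb E_\pi f|:\ \chi^2(\tilde\pi'\,\|\,\tilde\pi)\le1/k\big\}.
$$

*There is a function $g$ such that, for every $\pi$, the average of $g$ over $k$ independent samples from $\tilde\pi$ estimates $\mathbb E_\pi f$ with mean square error at most $d_k^2$.*

**Theorem 16** (Paturi, 1992). *There is an absolute constant $c_0>0$ with the following property. If $1\le t\le n'/2$, every real polynomial within $1/3$ of $\mathbf 1[j\ge t]$ at $j=0,\dots,n'$ has degree at least $c_0\sqrt{tn'}$.*

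### C.1 Proof of Theorem 8

We apply Theorem 3 with $\kappa=1.09$, in case (a), or in case (b) with $\tau=1/2$. By Theorem 15 it suffices to show $d_k^2\le8\operatorname{Risk}_k(f)$.

Fix $\pi,\pi'$ with $\chi^2(\tilde\pi'\|\tilde\pi)\le1/k$, and let $d=|\mathbb E_{\pi'}f-\mathbb E_\pi f|$. For each $S$, let $\mathcal D_S$ draw $x_S$ from $\pi$ and the other columns uniformly. Define $\mathcal D'_S$ from $\pi'$ in the same way.

Fix a protocol and condition on its public randomness. Let $\chi_{l,S}$ be the $\chi^2$-divergence of party $l$'s output under $\mathcal D'_S$ from its output under $\mathcal D_S$. Then $\mathbb E_S\chi_{l,S}$ is the $\chi^2$-divergence between that party's views under $z\sim\pi'$ and $z\sim\pi$. We have the variational formula

$$
\chi^2(P'\|P)=\sup_\varphi\frac{(\mathbb E_{P'}\varphi-\mathbb E_P\varphi)^2}{\mathbb E_P\varphi^2}.
$$

By Theorem 3, replacing $\varphi$ by $DF(\tilde z)$ keeps the numerator and increases the denominator by at most a factor $1.09$. Hence $\mathbb E_S\chi_{l,S}\le1.09/k$, and $W=\sum_l\chi_{l,S}$ has mean at most $1.09$.

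Given $S$ and the public randomness, the likelihood ratio of all $k$ outputs has second moment at most $e^W$. Let $r$ and $r'$ be the conditional mean square errors under $\mathcal D_S$ and $\mathcal D'_S$. The triangle inequality and Cauchy–Schwarz give $d\le\sqrt{r'}+\sqrt{e^Wr}$, and therefore

$$
r+r'\ge d^2/(1+e^W).
$$

The right side is convex and decreasing for $W\ge0$. Averaging over $S$ and the public randomness, twice the worst-case error is at least $d^2/(1+e^{1.09})\ge d^2/4$. ∎

### C.2 Proof of Theorem 9

**Upper bound.** Let $p=e^{-\varepsilon}$ and $f=f_t$. By Theorem 15 it suffices to show that $d_k>1/10$ implies $\ln k\le C(nt^2)^{1/3}$. Take $\pi,\pi'$ witnessing $d_k>1/10$ and put $\psi=\pi'-\pi$. By Cauchy–Schwarz, $\|\tilde\pi'-\tilde\pi\|_1\le k^{-1/2}$.

Let $n_a(z)$ be the number of entries of $z$ that are at least $a$, so that $f_t=\sum_{a=1}^m\mathbf 1[n_a\ge t]$. Consider the polynomial

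$$
G(w)=\tfrac12\sum_z\psi(z)\,w^{n_a(z)},
$$

which is bounded by 1 on the unit disc. Since $\psi$ has total mass zero, for some $a$ the first $t$ coefficients of $G$ have a sum of modulus above $1/(20m)$. By Cauchy's estimates, $|G(w_0)|\ge2^{-t}/(20m)$ for some $w_0$ with $|w_0|=1/2$.

The operator $D$ maps $z\mapsto w^{n_a(z)}$ to $y\mapsto\prod_j(1+(w-1)h(y_j))$, where $h=D\mathbf 1[\,\cdot\ge a]$ is real and bounded by $C$. For $w=e^{i\theta}$, each factor has squared modulus $1+2h(h-1)(1-\cos\theta)\le e^{C\theta^2}$. Hence

$$
|G(e^{i\theta})|\le k^{-1/2}e^{Cn\theta^2}.
$$

The function $\ln|G|$ is subharmonic and nonpositive on the disc, and the Poisson kernel at $w_0$ is at least $1/3$. Keeping only the arc $|\theta|\le\theta_0$ in the Poisson integral gives

$$
-t\ln2-\ln(20m)\le\ln|G(w_0)|\le\frac{\theta_0}{3\pi}\Big(Cn\theta_0^2-\frac12\ln k\Big).
$$

Taking $\theta_0=(t/n)^{1/3}$ proves the claim.

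**Lower bound.** Restricting to binary datasets can only decrease the risk, so assume $m=1$ and $\operatorname{Risk}_k(f_t)\le1/100$. Apply Theorem 8 with $p=e^{-\varepsilon-1/2}$, and consider point masses $\mathcal D$. We get a function $g$ whose expectation $F$ satisfies $|F-f_t|\le0.29$ and whose variance is at most $k$ at every input.

For a small constant $a\in(0,1/4]$ chosen below, put

$$
t'=\min\{t,\lfloor(a/2)^{3/2}n\rfloor\},\qquad n'=\lceil a(n^2t')^{1/3}\rceil .
$$

For large $n$ we have $1\le t'\le n'/2$ and $n'\le n/2$. Let $z^0$ have ones in $t-t'$ fixed positions and zeros in the remaining $n_0\ge n/2$ positions, which we call free.

Let $A_r$ be the average of $\partial_TF(z^0)$ over sets $T$ of $r$ free positions. Averaging $F$ over the inputs obtained from $z^0$ by setting $j$ free positions to one gives

$$
\bar F(j)=\sum_rA_r\binom jr ,
$$

which is within $0.29$ of $\mathbf 1[j\ge t']$.

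Since $g=DF$, formula (1) and Jensen's inequality give $\binom{n_0}r\sigma^{2r}A_r^2\le k$ for $r\ge1$. So for $j\le n'$,

$$
|A_r|\binom jr\le\sqrt k\Big(\frac{\sqrt2\,e\,n'}{\sigma\sqrt{nr}}\Big)^r .
$$

This is at most $\sqrt k\,2^{-r}$ once $r\ge8e^2n'^2/(\sigma^2n)$. Truncating $\bar F$ at degree $\lceil8e^2n'^2/(\sigma^2n)+\log_2(100\sqrt k)\rceil$ therefore changes it by at most $0.01$ on $\{0,\dots,n'\}$. Theorem 16 now gives

$$
c_0\sqrt a\,(nt'^2)^{1/3}\le c_0\sqrt{t'n'}\le\frac{32e^2a^2}{\sigma^2}(nt'^2)^{1/3}+\log_2(200\sqrt k).
$$

Choose $a$ so that $32e^2a^2/\sigma^2\le c_0\sqrt a/2$. Since $t'\ge t/C$, we conclude that $\ln k\ge(nt^2)^{1/3}/C$ for $n\ge C$. ∎
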